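# The Optimal Coefficient for $(p,\sigma)$-Up-Concave Maximization is $\exp(-\Theta(\sigma^{1/p}))$

Claude

*Autonomous unpublished manuscript*

## Abstract

Monotone objectives whose marginal gains can grow with the scale of the solution are modeled by $\gamma$-weak $\theta$-up-concavity, with $\theta(x)=\|x\|_p^\sigma$ as the principal family of scalings. The known approximation coefficient for this family decays exponentially in $\sigma$. For $p>1$ it also tends to zero with the dimension, even on the simplex. We show that, for fixed $\gamma$ and $p$, the optimal polynomial-time coefficient over arbitrary convex sets is $\exp(-\Theta(1+\sigma^{1/p}))$. It is therefore independent of dimension and geometry, and subexponential in $\sigma$ whenever $p>1$. For feasible sets inside $[0,\eta]^d$, the same formula holds with $\sigma\eta^{p-1}$ in place of $\sigma$. If the defining inequalities hold on the whole nonnegative orthant, the optimal coefficient is exactly $1-e^{-\gamma}$, for every $\sigma$ and every symmetric norm not equivalent to $\ell_1$. All our algorithms also work online, with $O(\sqrt T)$ regret from one stochastic gradient per round. The matching outer bounds are unconditional.

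## 1 Introduction

A monotone function with diminishing returns can be maximized over a down-closed convex set to within a factor $1-1/e$ [2]. Objectives in diversity maximization and resource allocation often have a phase of increasing returns as well. We ask how much of the approximation coefficient must be given up to allow such a phase.

Ghadiri, Santiago and Shepherd [5] measure increasing returns against the $\ell_1$ norm, through one-sided smoothness. Pedramfar and Aggarwal [9] allow a general scaling function $\theta$ and single out the classes $\mathcal F_{\gamma,p,\sigma}$ with $\theta(x)=\|x\|_p^\sigma$. For a convex set $\mathcal K\ni0$ they obtain the coefficient
$$1-\exp\Big(-\frac{\gamma}{\sigma+1}\Big(\frac{r_p}{R_p}\Big)^{\sigma}\Big).$$
Here $r_p$ is the least norm on the convex hull of the maximal points of $\mathcal K$, and $R_p$ is the largest norm of a coordinate-wise maximum of two feasible points. They ask whether their coefficients are tight. For the uniform matroid of rank $k\le d/2$,
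$$r_p/R_p=2^{-1/p}(k/d)^{1-1/p}\le1/2.$$
The coefficient is then at most $2^{-\sigma}$, and for $p>1$ it vanishes as $d/k$ grows.

We show that both losses are avoidable when $p>1$, and we determine what replaces them. For fixed $\gamma$ and $p$, the optimal coefficient over convex sets $\mathcal K\subseteq[0,\eta]^d$ is
$$\exp\Big(-\Theta\big(1+(\sigma\eta^{p-1})^{1/p}\big)\Big).$$
For example, the Euclidean scaling costs $\exp(-\Theta(\sqrt\sigma))$ when $\eta=1$ and $\sigma$ is large.

The reason is that the defining inequalities, applied along a suitable path, say much more than they do along a segment. Raising many coordinates from $0$ to $\sigma^{-1/p}$ changes $\|x\|_p^\sigma$ only by a constant factor, provided comparably many coordinates are already large. The same is true of raising a single coordinate all the way. Alternating these two moves gives a staircase along which $\log f$ grows by only $O(\sigma^{1/p})$, although $\log\theta$ grows by $\Theta(\sigma)$.

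The paper makes four contributions, the first three of which are combined in Theorem 1.

- **A subexponential upper-linearization.** For matroids of rank at least $3\sigma$, the class is upper-linearizable with coefficient $\exp(-O(\sigma^{1/p}))$, using one gradient at a feasible point (Theorem 2 and Corollary 1).
- **Arbitrary convex sets.** A random rounding of the current point supplies a large norm without increasing the expected objective. This removes the dependence on geometry and requires no norm maximization (Theorems 3 and 4).
- **Matching outer bounds.** Beating $\exp(-\Omega(\sigma^{1/p}))$ takes exponentially many queries, even over a partition matroid polytope. It is also NP-hard for explicit objectives (Theorem 5).
- **An exact threshold for symmetric norms.** On the orthant, increasing returns do not lower the optimal coefficient at all, unless the norm is equivalent to $\ell_1$ (Theorem 6).

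## 2 Background and Notation

Vectors are ordered coordinate-wise, and $x\vee y$ is the coordinate-wise maximum. For $S\subseteq[d]$, the vector $x_S$ agrees with $x$ on $S$ and vanishes elsewhere. We write $\mathbf 1_S$ for an indicator vector and $\mathbf e_i$ for a basis vector.

The feasible set $\mathcal K$ is compact and convex, and $D=\max_{x\in\mathcal K}\|x\|_2$. We delete coordinates that vanish identically on $\mathcal K$. Besides real arithmetic, we allow linear optimization over $\mathcal K$, and emptiness tests and Euclidean projections for the intersection of $\mathcal K$ with $O(d)$ given halfspaces. These are all convex problems.

Except in Section 8, objectives are defined on $[0,1]^d\supseteq\mathcal K$. A *stochastic first-order oracle bounded by $B$* returns a conditionally unbiased estimate of the gradient, of Euclidean norm at most $B$. Queries may be placed anywhere in the domain of the objective. Actions and outputs must lie in $\mathcal K$.

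A coefficient $\alpha$ is *attainable* for a class of instances if, for every $\xi>0$, a randomized algorithm running in time $\operatorname{poly}(d,1/\xi)$ returns $X\in\mathcal K$ with
$$\mathbb E f(X)\ge\alpha\max_{\mathcal K}f-\xi BD.$$
The polynomial may depend on $\alpha$ and on the parameters of the class. The *optimal coefficient* is the supremum of the attainable ones.

In the online problem, an oblivious adversary fixes $f_1,\dots,f_T$. The $\alpha$-regret of the actions $X_1,\dots,X_T$ is
$$\alpha\max_{y\in\mathcal K}\sum_t f_t(y)-\mathbb E\sum_t f_t(X_t).$$

Following [8], a class $\mathcal F$ is *upper-linearizable* with coefficient $\alpha$ if some maps $h:\mathcal K\to\mathcal K$ and $\mathfrak g$ and some $\beta>0$ satisfy
$$\alpha f(y)-f(h(x))\le\beta\langle\mathfrak g(f,x),y-x\rangle\qquad(f\in\mathcal F,\ x,y\in\mathcal K).\tag{1}$$
Suppose that $\mathfrak g$ has unbiased estimates of norm at most $B$. Running online gradient ascent on them and playing $h(x_t)$ gives $\alpha$-regret $O(\beta BD\sqrt T)$ [8, 14].

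## 3 $\gamma$-Weakly $(p,\sigma)$-Up-Concave Functions

Let $\gamma\in(0,1]$ and $\sigma>0$, and let $\theta(x)=\|x\|^\sigma$ for a monotone norm. As in [9], the class $\mathcal F_{\gamma,\theta}$ consists of the nonnegative monotone $C^1$ functions satisfying
$$\frac{\gamma\,\theta(x)}{\theta(y)}\langle\nabla f(y),y-x\rangle\le f(y)-f(x)\le\frac{\theta(y)}{\gamma\,\theta(x)}\langle\nabla f(x),y-x\rangle\qquad(y\ge x\ne0).\tag{2}$$
For the $\ell_p$ norm, $1\le p<\infty$, we denote the class by $\mathcal F_{\gamma,p,\sigma}$.

**Theorem 1.** *Let $\alpha^*$ be the optimal coefficient for $\mathcal F_{\gamma,p,\sigma}$ over all compact convex sets $\mathcal K\subseteq[0,\eta]^d$, where $\eta\in(0,1]$. Put*
$$\tau=\sigma\eta^{p-1},\qquad \omega(\tau)=\begin{cases}\sqrt\tau,&\tau\le1,\\ \tau^{1/p},&\tau\ge1.\end{cases}$$
*There are absolute constants $c,C>0$ such that*
$$(1-e^{-\gamma})\exp\big(-Cp\gamma^{-3}\omega(\tau)\big)\ \le\ \alpha^*\ \le\ \min\big\{1-e^{-\gamma},\ 2\exp(-c\,\tau^{1/p})\big\}.$$
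*In particular, for fixed $\gamma$ and $p$, we have $\log(1/\alpha^*)=\Theta(1+\tau^{1/p})$, and $\alpha^*\to1-e^{-\gamma}$ as $\tau\to0$.*

The proof is completed in Section 7. This section develops the properties of the class that it uses.

Write $P(x)=\|x\|_p^p$. For the $\ell_p$ scaling,
$$\frac{\theta(y)}{\theta(x)}\le\exp\Big(\sigma\,\frac{P(y)-P(x)}{P(x)}\Big)\qquad(y\ge x\neq0).\tag{3}$$

**Remark 1.** Let $f$ be nonnegative, monotone and $C^1$. Suppose that, on every segment $x_s=x+s(y-x)$ with $y\ge x\ne0$, the function $g(s)=f(x_s)$ has $g'(s)/\theta(x_s)$ nonincreasing. Then
$$g'(1)\,\theta(x)/\theta(y)\le g'(s)\le g'(0)\,\theta(y)/\theta(x).$$
Integration gives $f\in\mathcal F_{1,\theta}\subseteq\mathcal F_{\gamma,\theta}$. This is the argument used for one-sided smooth functions in [9].

**Lemma 1.** *Let $M=e(\sigma+1)/\gamma$. For any monotone norm and any $f\in\mathcal F_{\gamma,\theta}$, we have $\langle\nabla f(x),x\rangle\le Mf(x)$. Moreover, $f(tx)\ge t^Mf(x)$ for $t\in(0,1]$.*

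*Proof.* For $x\ne0$, apply the left inequality of (2) to the pair $\frac{\sigma}{\sigma+1}x\le x$, and use $(\frac{\sigma}{\sigma+1})^\sigma\ge1/e$ and $f\ge0$. This gives the first claim, which implies that $t^{-M}f(tx)$ is nonincreasing in $t$. ∎

**Slow growth.** Lemma 1 allows $f$ to grow by a factor $e^{\Theta(\sigma)}$ when its argument doubles. The next lemma gives a much smaller bound when no single coordinate matters much to the norm. For $A>0$ and $t\in(0,1]$, define
$$\Gamma(A,t)=t^{-e/\gamma}\exp\Big(\frac{e^2p}{\gamma^2}A^{1/p}\,\mathbf 1\{A>1\}\Big).$$

**Lemma 2.** *Let $f\in\mathcal F_{\gamma,p,\sigma}$, and let $z,y\in[0,1]^d$ have disjoint supports, with $z\ne0$. Suppose that*
$$\sigma\|y\|_\infty^p\le P(z),\qquad\sigma P(y)\le A\,P(z),\qquad At^p\le1.$$
*Then $f(z+y)\le\Gamma(A,t)\,f(z+ty)$.*

*Proof.* Give each $i\in\operatorname{supp}y$ the weight $w_i=\sigma y_i^p/P(z)\in(0,1]$, and let $w(U)=\sum_{i\in U}w_i$. The total weight is at most $A$. For $U\subseteq\operatorname{supp}y$ and $s\in[0,1]$, put
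$$x(U,s)=z+y-(1-s)y_U.$$
Call $(U,s)$ *admissible* if $s>0$ and $s^pw(U)\le1$.

For an admissible pair, (3) gives $\theta(x(U,s))\le e\,\theta(x(U,0))$. The left inequality of (2) for these two points yields
$$\sum_{i\in U}y_i\,\partial_if(x(U,s))\le\frac{e}{\gamma s}\,f(x(U,s)).\tag{4}$$
Start from the admissible pair $(\operatorname{supp}y,t)$ and alternate the following two moves.

*Raising the level.* Increase $s$ until $s=1$ or $s^pw(U)=1$. The left side of (4) is the derivative of $f(x(U,s))$ in $s$. Hence $s^{-e/\gamma}f(x(U,s))$ does not increase during this move.

*Completing one coordinate.* Suppose that $s<1$ and $s^pw(U)=1$, and let $x=x(U,s)$. By (4), some $i\in U$ satisfies
$$y_i\,\partial_if(x)\le\frac{w_i}{w(U)}\cdot\frac{e}{\gamma s}f(x)=\frac e\gamma\,w_i\,w(U)^{1/p-1}f(x).$$
Remove $i$ from $U$. The new pair is admissible, and its point is $x'=x+(1-s)y_i\mathbf e_i$. By (3), $\theta(x')/\theta(x)\le e^{w_i}\le e$. The right inequality of (2) and the concavity of $w\mapsto w^{1/p}$ give
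$$f(x')\le\Big(1+\frac{e^2}{\gamma^2}w_i\,w(U)^{1/p-1}\Big)f(x)\le\exp\Big(\frac{e^2p}{\gamma^2}\big[w(U)^{1/p}-w(U\setminus\{i\})^{1/p}\big]\Big)f(x).$$

Each move of the second kind shrinks $U$, so the process reaches $s=1$, where the point is $z+y$. The moves of the first kind contribute a total factor of at most $t^{-e/\gamma}$. The brackets from the moves of the second kind telescope to at most $A^{1/p}$. If $A\le1$, no move of the second kind occurs. ∎

**Raising the norm by sampling.** Lemma 2 needs a base $z$ of large norm. We can create one by collecting part of the mass of a vector into a few randomly chosen coordinates.

**Lemma 3.** *Let $f\in\mathcal F_{\gamma,p,\sigma}$, $J\subseteq[d]$, $b\in(0,1]$ and $\rho\in[0,1]$. Let $v\in[0,1]^d$ vanish on $J$ and satisfy $P(v)\ge\sigma b^p$, and let $0\le x_i\le b$ for $i\in J$. Let $R$ contain each $i\in J$ independently with probability $1-\exp(-\gamma\rho x_i/(eb))$. Then*
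$$\mathbb E\,f\big(v+b\mathbf 1_R+(1-\rho)x_{J\setminus R}\big)\le f(v+x_J).$$

*Proof.* Denote the left side by $F(\rho)$ and the random argument by $z$. Then $F(0)=f(v+x_J)$. As $\rho$ increases, an index $i\in J\setminus R$ enters $R$ at rate $\gamma x_i/(eb)$, which replaces $z$ by $z\vee b\mathbf e_i$. Differentiating the finite sum that defines $F$ gives
$$F'(\rho)=\mathbb E\sum_{i\in J\setminus R}x_i\Big[\frac{\gamma}{eb}\big(f(z\vee b\mathbf e_i)-f(z)\big)-\partial_if(z)\Big].$$
By (3), $\theta(z\vee b\mathbf e_i)\le e\,\theta(z)$. Every bracket is therefore nonpositive by (2). ∎

## 4 Upper-Linearization with a Subexponential Coefficient

We use the boosted gradient of [13, 8], translated to a base point $a$.

**Lemma 4.** *Let $f\in\mathcal F_{\gamma,\theta}$, and let $a,x,y\ge0$ with $a\ne0$ and with $a+x$, $a+y$ in the domain of $f$. Suppose that*
$$\theta(a+(rx\vee y))\le\varphi\,\theta(a+rx)\qquad(0\le r\le1)$$
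*for some $\varphi\ge1$. Put $\gamma'=\gamma/\varphi$ and $g_\varphi(a,x)=\int_0^1e^{\gamma'(r-1)}\nabla f(a+rx)\,dr$. Then*
$$\langle g_\varphi(a,x),y-x\rangle\ge\frac{1-e^{-\gamma}}{\varphi}f(a+y)-f(a+x).$$

*Proof.* We have $0\le(rx\vee y)-rx\le y$. Hence (2) and monotonicity give
$$\langle\nabla f(a+rx),y\rangle\ge\gamma'\big(f(a+(rx\vee y))-f(a+rx)\big)\ge\gamma'\big(f(a+y)-f(a+rx)\big).$$
It follows that
$$e^{\gamma'(r-1)}\langle\nabla f(a+rx),y-x\rangle\ge\gamma'e^{\gamma'(r-1)}f(a+y)-\frac{d}{dr}\Big[e^{\gamma'(r-1)}f(a+rx)\Big].$$
Integrate over $[0,1]$, and use $f(a)\ge0$ and $1-e^{-\gamma/\varphi}\ge(1-e^{-\gamma})/\varphi$. ∎

One query at $a+rx$, with $r$ uniform on $[0,1]$, gives an unbiased estimate of $g_\varphi(a,x)$ of norm at most $B$.

**Theorem 2.** *Let $\sigma\ge1$ and $\varrho\ge1$. Suppose that $u\in\mathcal K$ satisfies $P(u)\ge3\sigma$, and that $\|y\|_p\le\varrho\|u\|_p$ for all $y\in\mathcal K$. Put $t=1/(6\sigma\varrho)$. Then $\mathcal F_{\gamma,p,\sigma}$ satisfies (1) with*
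$$h(x)=(1-t)u+tx,\qquad\mathfrak g(f,x)=g_2\big((1-t)u,\,tx\big),\qquad\beta=t,$$
*and*
$$\alpha=\exp\big(-25\,p\,\varrho\,\gamma^{-2}(6\sigma)^{1/p}\big).$$

*Proof.* Fix $f$ and $x,y\in\mathcal K$.

*Comparing $f(y)$ with $f(h(y))$.* Every $u_i^p$ is at most $1$. Assigning each coordinate in turn to the lighter side gives a partition $[d]=S_1\cup S_2$ with
$$P(u_{S_j})\ge(P(u)-1)/2\ge P(u)/3\ge\sigma\qquad(j=1,2).$$
Let $w=u\vee y$ and $z=(u\vee ty)_{S_1}$. Put $A=6\sigma\varrho^p$ and $\Gamma=\Gamma(A,t)$. We have $P(w)\le2\varrho^pP(u)$ and $At^p\le1$. Thus Lemma 2 applies to the increment $w_{S_1}$ over the base $w_{S_2}$, and to the increment $w_{S_2}$ over the base $z$. With monotonicity,
$$f(y)\le f(w)\le\Gamma f(w_{S_2}+tw_{S_1})\le\Gamma f(z+w_{S_2})\le\Gamma^2f(z+tw_{S_2})\le\Gamma^2f(u\vee ty).$$
Also $h(y)\ge(1-t)(u\vee ty)$, and $(1-t)^M\ge e^{-2tM}\ge e^{-2/\gamma}$. Lemma 1 gives
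$$f(h(y))\ge e^{-2/\gamma}\,\Gamma^{-2}f(y).\tag{5}$$

*Linearizing.* Apply Lemma 4 with base $(1-t)u$ and increments $tx$ and $ty$. By the triangle inequality, the ratio of scalings is at most $(1+t\varrho/(1-t))^\sigma\le e^{1/5}<2$. Since $1-e^{-\gamma}\ge\gamma/2$, we obtain
$$t\,\langle\mathfrak g(f,x),y-x\rangle\ge\tfrac\gamma4f(h(y))-f(h(x)).\tag{6}$$

*The coefficient.* From $\log(1/t)\le\log A\le pA^{1/p}$ we get $2\log\Gamma\le21p\gamma^{-2}A^{1/p}$. Moreover, $\log(4/\gamma)+2/\gamma\le4/\gamma$. Substituting (5) into (6) proves the theorem. ∎

**Corollary 1.** *Let $\sigma\ge1$, and let $\mathcal K$ be the independence polytope of a matroid of rank at least $3\sigma$. For $\alpha=\exp(-25p\gamma^{-2}(6\sigma)^{1/p})$, there is an algorithm with $\alpha$-regret $O(BD\sqrt T)$ that makes one stochastic gradient query per round, at a point of $\mathcal K$.*

*Proof.* Let $u$ be the indicator vector of a basis. Then $P(y)\le\|y\|_1\le P(u)$ on $\mathcal K$, so Theorem 2 applies with $\varrho=1$. The query point $(1-t)u+rtx$ is a convex combination of $u$, $x$ and $0$. ∎

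The lower bound on $P(u)$ cannot simply be dropped. The following is proved in Appendix E.

**Proposition 1.** *If $\mathcal F_{\gamma,p,\sigma}$ satisfies (1) over $\{x\in[0,1]^2:x_1+x_2\le1\}$, then*
$$\alpha\le4\Big(\frac{1+(1/2)^p}{1+(3/4)^p}\Big)^{\sigma/p}.$$

## 5 General Convex Sets

Proposition 1 shows that one inequality of the form (1) cannot give Theorem 1. In addition, the point $u$ in Theorem 2 solves a non-convex problem. We avoid both difficulties by using several linearizations, each with a random base.

**Definition 1.** A class $\mathcal F$ is *upper-linearizable with $N$ pieces* and coefficient $\alpha$ if there are nonempty closed convex sets $\mathcal C_1,\dots,\mathcal C_N\subseteq\mathcal K$ and maps $\mathfrak g_1,\dots,\mathfrak g_N$ with the following property. For every $y\in\mathcal K$ there are $j$ and $\tilde y\in\mathcal C_j$ such that
$$\alpha f(y)-f(x)\le\langle\mathfrak g_j(f,x),\tilde y-x\rangle\qquad\text{for all }f\in\mathcal F,\ x\in\mathcal C_j.\tag{7}$$

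Our pieces record the largest coordinates of a point and the mass of the others. Fix an integer $k\ge1$ and $\delta\in(0,1/2]$. Let $v\ge0$ have a support $H$ of size $\min\{k,d\}$, and let $m\ge0$. With $J=[d]\setminus H$ and $\ell=\min_{i\in H}v_i/(1-\delta)$, the corresponding *cell* is
$$\mathcal C=\{x\in\mathcal K:\ x\ge v,\ \ \|x_J\|_\infty\le\ell,\ \ m\le\|x_J\|_1\le2m\}.$$

**Lemma 5.** *Let $n_\delta=2+\delta^{-1}\log(d/\delta)$. One can list at most $(dn_\delta)^kn_\delta$ nonempty cells such that, for every $y\in\mathcal K$, some listed cell contains a point $\tilde y$ with*
$$f(v+\tilde y_J)\ge(1-2M\delta)f(y)\qquad\text{for all }f\in\mathcal F_{\gamma,\theta}.\tag{8}$$

*Proof.* Let $\bar x_i=\max_{x\in\mathcal K}x_i>0$, and let $q\in\mathcal K$ be the average of $d$ points attaining these maxima. Put $\tilde y=(1-\delta)y+\delta q$, so that $\delta\bar x_i/d\le\tilde y_i\le\bar x_i$.

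Let $H$ index the $\min\{k,d\}$ largest coordinates of $\tilde y$. Round these down to integer powers of $1-\delta$ to obtain $v$. Round $\|\tilde y_J\|_1$ down to an integer power of $2$ to obtain $m$, taking $m=0$ if $J$ is empty. The resulting cell contains $\tilde y$.

Given $H$, each rounded quantity lies in a known interval whose endpoints have ratio $d/\delta$. It therefore has at most $n_\delta$ possible roundings. List all choices and discard the empty cells. Finally, $v+\tilde y_J\ge(1-\delta)^2y$, so (8) follows from Lemma 1. ∎

If $d\le k$, then $J$ is empty, and (8) already gives (7) with $\mathfrak g_j=0$ and $\alpha=1-2M\delta$. We therefore assume $d>k$ whenever we use cells.

**Theorem 3.** *Let $\mathcal K\subseteq[0,\eta]^d$ and $\epsilon\in(0,1)$. Then $\mathcal F_{\gamma,p,\sigma}$ is upper-linearizable with $N$ pieces and coefficient*
$$\alpha=(1-\epsilon)(1-e^{-\gamma})\exp\big(-Cp\gamma^{-3}\omega(\tau)\big),$$
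*where $C$ is absolute. The pieces are the cells of Lemma 5 for*
$$\delta=\frac{\epsilon}{4pM},\qquad k=\lceil2\kappa\eta^{-p}\rceil,\qquad\kappa=\max\{\sigma,1/\epsilon\}.$$
*Each $\mathfrak g_j$ has an unbiased estimate of norm at most $B$ that uses one query.*

*Proof.* Fix a cell $\mathcal C$ and points $x,\tilde y\in\mathcal C$. Put $b=\min\{1,\ell/\eta\}$. The coordinates of $x_J$ and $\tilde y_J$ are at most $\min\{\eta,\ell\}=\eta b$. Since $(1-\delta)^p\ge1/2$,
$$P(v)\ge k(1-\delta)^p\ell^p\ge\kappa b^p.\tag{9}$$
We will choose $\rho\in(0,1/2]$ and $t>0$ at the end, depending only on $\gamma,p,\tau$, so that
$$t\le1-\rho\quad\text{and}\quad At^p\le1,\qquad\text{where }A=\frac{8e\tau}{\gamma\rho}.$$

*A random base.* Draw $R\subseteq J$ from $x$ as in Lemma 3, and let $Z=v+b\mathbf 1_R$. Since $1-e^{-s}\ge s/2$ on $[0,1]$,
$$\mu:=\mathbb E|R|\ge\frac{\gamma\rho m}{2eb}.$$
Let $\mathcal E$ be the event $|R|+\kappa\ge\mu/2$. The variance of $|R|$ is at most $\mu$, so Chebyshev's inequality gives
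$$\Pr[\mathcal E^c]\le\frac{\mu}{(\mu/2+\kappa)^2}\le\frac1{2\kappa}\le\frac\epsilon2.$$
On $\mathcal E$, (9) gives $P(Z)\ge b^p\mu/2\ge\gamma\rho mb^{p-1}/(4e)$. Since $P(\tilde y_J)\le2m(\eta b)^{p-1}$, on this event we have
$$\sigma P(\tilde y_J)\le A\,P(Z),\qquad\sigma\|\tilde y_J\|_\infty^p\le P(Z).\tag{10}$$

*Linearizing above the base.* Let $x'=x_{J\setminus R}$ and $y'=\tilde y_{J\setminus R}$. Their supports are disjoint from that of $Z$. On $\mathcal E$, (3) and (10) show that Lemma 4 applies to the base $Z$ and the increments $tx'$, $ty'$, with $\varphi=\exp(At^p)$. Define
$$\mathfrak g(f,x)=t\,\mathbb E\big[\mathbf 1_{\mathcal E}\;g_\varphi(Z,tx')_{J\setminus R}\big].$$
This does not depend on $\tilde y$. Sampling $R$ and the integration variable gives the required estimate. By Lemma 4 and $f\ge0$,
$$\langle\mathfrak g(f,x),\tilde y-x\rangle\ge\frac{1-e^{-\gamma}}\varphi\,\mathbb E\big[\mathbf 1_{\mathcal E}f(Z+ty')\big]-\mathbb Ef(Z+tx').\tag{11}$$

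*Bounding the two terms.* Since $t\le1-\rho$, Lemma 3 gives
$$\mathbb Ef(Z+tx')\le f(v+x_J)\le f(x).$$
On $\mathcal E$, Lemma 2 and (10) give
$$\Gamma(A,t)f(Z+ty')\ge f(Z+y')\ge f(v+\tilde y_J).$$
Given $y\in\mathcal K$, take the cell and the point $\tilde y$ from Lemma 5. Then (8) and (11) give (7) with coefficient $(1-\epsilon/2)^2(1-e^{-\gamma})e^{-\Lambda}$, where
$$\Lambda=At^p+\frac e\gamma\log\frac1t+\frac{e^2p}{\gamma^2}A^{1/p}\,\mathbf 1\{A>1\}.$$

*Choosing the parameters.* Let $\tau'=8e\tau/\gamma$. If $\tau'\le1/4$, take $\rho=\sqrt{\tau'}$ and $t=1-\rho$. Then $A=\rho$ and $\Lambda\le(1+2e/\gamma)\sqrt{\tau'}$.

Otherwise take $\rho=1/2$, so that $A=2\tau'>1/2$, and take $t=\min\{1/2,A^{-1/p}\}$. Both $At^p$ and $\log(1/t)$ are at most $2A^{1/p}$, so $\Lambda\le15p\gamma^{-2}A^{1/p}$. If $\tau\ge1$, then $A^{1/p}\le(16e/\gamma)\tau^{1/p}$. If $\tau<1$, then $A^{1/p}\le2A\le(32e/\gamma)\sqrt\tau$.

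In all cases $\Lambda\le Cp\gamma^{-3}\omega(\tau)$. ∎

## 6 Main Algorithm

We run online gradient ascent [14] on every piece and select among the pieces with Hedge [4]. Hedge needs the values of $f_t$ only up to a common shift, and gradients provide these. If $\mathcal Q_t$ is the oracle for $f_t$ and $r$ is uniform on $[0,1]$, then
$$\mathbb E\langle\mathcal Q_t(rx),x\rangle=f_t(x)-f_t(0).\tag{12}$$

**Algorithm 1.** Choose any $x_{1,j}\in\mathcal C_j$ for $j\in[N]$, and let $\pi_1$ be uniform on $[N]$. In round $t$:

1. Draw $j_t\sim\pi_t$ and play $x_{t,j_t}$.
2. Each piece $j$ has two one-query estimates: $\hat g_{t,j}$ for $\mathfrak g_j(f_t,x_{t,j})$, and $\hat f_{t,j}$ for (12) at $x_{t,j}$. Select one of these $2N$ estimates uniformly, compute it, and multiply it by $2N$. Set the others to zero.
3. Update each $x_{t,j}$ by a projected gradient ascent step on $\mathcal C_j$ along $\hat g_{t,j}$.
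4. Update $\pi_t$ by Hedge with the rewards $(\hat f_{t,j})_{j\in[N]}$.

The next theorem is proved in Appendix B.

**Theorem 4.** *Suppose that $\mathcal F$ is upper-linearizable with $N$ pieces and coefficient $\alpha$, with one-query unbiased estimates of norm at most $B$. With standard step sizes, Algorithm 1 has $\alpha$-regret*
$$O\big(NBD\sqrt{T\log(2N)}\big).$$
*In particular, the coefficient of Theorem 3 is attainable.*

**Remark 2.** In Theorem 3, $N$ is polynomial in $d$ for fixed parameters, with degree $O(\eta^{-p}\max\{\sigma,1/\epsilon\})$. The queries lie in $[0,1]^d$ but may leave $\mathcal K$. Corollary 1 needs neither enumeration nor infeasible queries. We have not optimized constants, and the coefficient of [9] can be numerically larger for moderate $\sigma$ and favorable geometry.

## 7 Outer Bounds

The outer bounds rest on an amplification lemma. It turns an additive gap for an up-concave function $G$ into a multiplicative gap for $e^{\lambda G}$, with $\lambda$ of order $\tau^{1/p}$. Near small coordinates, where $\theta$ is almost constant, $e^{\lambda G}$ can be too convex to satisfy (2). A bounded concave correction to the exponent repairs this.

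Let $\chi(s)=\int_0^s\min\{1,(2-r)_+\}\,dr$, applied to vectors coordinate-wise. It is concave and nondecreasing, equals $s$ on $[0,1]$, and never exceeds $3/2$.

**Lemma 6.** *Let $G_0:[0,2]^d\to\mathbb R$ have a Lipschitz gradient and be concave along nonnegative directions, with $G_0(0)=0$ and $0\le\partial_iG_0\le2/d$. Put*
$$G(z)=\|z\|_1/d+G_0(\chi(z)),\qquad\lambda=\tau^{1/p}/24,$$
*and assume $\lambda\ge1/4$. Define*
$$\psi(s)=\int_0^s3\lambda(1-12\lambda r)_+\,dr,\qquad L(z)=\lambda G(z)+\frac1d\sum_i\psi(z_i),$$
$$f(\eta z)=1+\int_0^{L(z)}e^{\min\{r,2\lambda\}}\,dr.$$
*Then $f\in\mathcal F_{1,p,\sigma}$ and $\|\nabla f\|_2\le6\lambda e^{2\lambda}/(\eta\sqrt d)$. Moreover,*
$$\lambda G(z)\le\log f(\eta z)\le\lambda G(z)+\tfrac18\qquad\text{whenever }\|z\|_1\le d/2.\tag{13}$$
*For $p=1$, the function $f$ satisfies (2) on the whole orthant.*

*Proof.* We have $0\le\psi\le1/8$ and $\lambda/d\le\partial_iL\le6\lambda/d$. This gives monotonicity and the gradient bound. If $\|z\|_1\le d/2$, then $L(z)\le3\lambda/2+1/8\le2\lambda$. Thus $f(\eta z)=e^{L(z)}$, which gives (13).

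Fix a segment $z=z(s)$ in $[0,1/\eta]^d\setminus\{0\}$ with velocity $u\ge0$, $u\ne0$. Primes denote derivatives in $s$.

*$G$ is concave along the segment.* The coordinates of $\zeta(s)=\chi(z(s))$ are concave and nondecreasing. In particular, any two points $\zeta(s)$ and $\zeta(s_1)$ are comparable. Hence
$$G_0(\zeta(s_1))-G_0(\zeta(s))\le\langle\nabla G_0(\zeta(s)),\zeta(s_1)-\zeta(s)\rangle\le(s_1-s)\langle\nabla G_0(\zeta(s)),\zeta'(s)\rangle.$$
So $G_0\circ\zeta$ lies below its tangents and is concave. The same follows for $G$ and $L$.

Let $g(s)=f(\eta z(s))$. Then $g'=e^{\min\{L,2\lambda\}}L'$ is positive and locally Lipschitz. By Remark 1, it suffices to prove $(\log g')'\le(\log\theta)'$ almost everywhere. Where $L>2\lambda$, this holds because $(\log g')'=L''/L'\le0$. Since $L$ is strictly increasing, only the region $L<2\lambda$ remains.

*Growth of $\theta$.* In this region $\|z\|_1\le2d$, so $P(z)\le2d\eta^{1-p}$. For $p=1$ this needs no bound on the coordinates. Therefore
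$$(\log\theta)'=\frac{\sigma\sum_iu_iz_i^{p-1}}{P(z)}\ge\frac{\tau}{2d}\sum_iu_iz_i^{p-1}.\tag{14}$$

*Growth of $g'$.* Let $I=\{i:z_i<1/(12\lambda)\}$. Write $L'=a+b$, where $a=\sum_{i\in I}u_i\partial_iL$ and $b=\sum_{i\notin I}u_i\partial_iL$. By the concavity of $G$, the definition of $\psi$, and the Cauchy–Schwarz inequality,
$$-L''\ge\frac{36\lambda^2}{d}\sum_{i\in I}u_i^2\ge\Big(\frac{6\lambda}d\sum_{i\in I}u_i\Big)^2\ge a^2$$
almost everywhere. It follows that
$$(\log g')'=L'+\frac{L''}{L'}\le\frac{(a+b)^2-a^2}{a+b}\le2b\le\frac{12\lambda}{d}\sum_{i\notin I}u_i\le\frac{(12\lambda)^p}{d}\sum_iu_iz_i^{p-1}.$$
Since $(12\lambda)^p=2^{-p}\tau\le\tau/2$, comparison with (14) finishes the proof. ∎

For $d=2n$, index the coordinates by pairs $(j,\pm)$ with $j\in[n]$. Consider the partition matroid polytope
$$\mathcal K_0=\{z\ge0:\ z_{j+}+z_{j-}\le1\text{ for all }j\}.$$
Appendix C derives the following from Lemma 6.

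**Theorem 5.** *Let $\mathcal K=\eta\mathcal K_0$.*

*(i) For every randomized algorithm making at most $e^{d/128}$ exact value and gradient queries in $[0,1]^d$, there is $f\in\mathcal F_{1,p,\sigma}$ on which its output $X$ satisfies*
$$\mathbb Ef(X)\le\Big(\exp\big(\tfrac18-\tfrac{\tau^{1/p}}{3072}\big)+2e^{-d/128}\Big)\max_{\mathcal K}f.$$
*On these instances $BD/\max_{\mathcal K}f$ is bounded independently of $d$.*

*(ii) There are an absolute constant $c_1>0$ and explicit functions in $\mathcal F_{1,p,\sigma}$, indexed by graphs, for which no randomized polynomial-time algorithm guarantees $\mathbb Ef(X)\ge3\exp(-c_1\tau^{1/p})\max_{\mathcal K}f$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.*

Taking $\eta=1$ shows that the exponent in Corollary 1 has the optimal order.

For small $\tau$ we use the known barrier for weakly DR-submodular functions [6, 10]. We need it on a larger query domain, so Appendix E includes a proof.

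**Proposition 2.** *For every scaling $\theta$ and every $\eta\in(0,1]$, no coefficient above $1-e^{-\gamma}$ is attainable for $\mathcal F_{\gamma,\theta}$ over subsets of $[0,\eta]^d$. This holds even for functions satisfying (2) on the whole orthant.*

*Proof of Theorem 1.* The left inequality follows from Theorems 3 and 4 as $\epsilon\to0$. For the right inequality, apply Theorem 5(i) to an algorithm attaining $\alpha$, let $d\to\infty$, and then let $\xi\to0$. This gives $\alpha\le2\exp(-\tau^{1/p}/3072)$. Proposition 2 gives the other bound. ∎

## 8 Results for Other Norms

In this section $f$ satisfies (2) on all of $\mathbb R^d_{\ge0}$, and $B$ bounds the oracle at the queried points. Rescaling a large box to $[0,1]^d$ makes $\eta$ arbitrarily small. For $1<p<\infty$, Theorem 3 then gives every coefficient below $1-e^{-\gamma}$. The same conclusion holds for a much larger family of norms.

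A *symmetric norm* is a norm on finitely supported real sequences that is invariant under permutations and sign changes. We restrict it to $\mathbb R^d$ for each $d$. It is *equivalent to $\ell_1$* if $\inf_{x\neq0}\|x\|/\|x\|_1>0$. Examples that are not equivalent to $\ell_1$ include $\ell_p$ for $1<p\le\infty$, and all Lorentz norms whose weights tend to zero. The next theorem is proved in Appendix D.

**Theorem 6.** *Let $\|\cdot\|$ be a symmetric norm not equivalent to $\ell_1$, let $\sigma>0$, and let $\theta(x)=\|x\|^\sigma$. For every fixed $\epsilon\in(0,1)$ and every compact convex $\mathcal K\subseteq\mathbb R_{\ge0}^d$, the class $\mathcal F_{\gamma,\theta}$ on the orthant is upper-linearizable with $\operatorname{poly}(d)$ pieces and coefficient $(1-\epsilon)(1-e^{-\gamma})$. The surrogates have one-query unbiased estimates of norm at most $B$. Consequently, the optimal coefficient is exactly $1-e^{-\gamma}$.*

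The conclusion fails for the $\ell_1$ norm and large $\sigma$, by Theorem 5 and the last assertion of Lemma 6.

## 9 Conclusion

For fixed $\gamma$ and $p$, the optimal coefficient for $\gamma$-weakly $(p,\sigma)$-up-concave maximization is $\exp(-\Theta(1+\sigma^{1/p}))$. No loss in terms of $r_p/R_p$ is needed. For $p>1$, the remaining dependence on $\sigma$ comes from the upper boundary of the cube and disappears on the orthant. We do not determine the constant in the exponent. We also leave open whether the running time over general convex sets can have degree independent of $\sigma$.

## References

[1] P. Berman and M. Karpinski. On some tighter inapproximability results. *ICALP*, 1999.

[2] A. A. Bian, B. Mirzasoleiman, J. Buhmann and A. Krause. Guaranteed non-convex optimization: Submodular maximization over continuous domains. *AISTATS*, 2017.

[3] G. Calinescu, C. Chekuri, M. Pál and J. Vondrák. Maximizing a submodular set function subject to a matroid constraint. *IPCO*, 2007.

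[4] Y. Freund and R. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. *J. Comput. Syst. Sci.*, 1997.

[5] M. Ghadiri, R. Santiago and B. Shepherd. Beyond submodular maximization via one-sided smoothness. *SODA*, 2021. arXiv:1904.09216.

[6] C. Harshaw, M. Feldman, J. Ward and A. Karbasi. Submodular maximization beyond non-negativity: Guarantees, fast algorithms, and applications. *ICML*, 2019.

[7] H. Jadav, Y. Lu, M. Pedramfar, R. Singh and V. Aggarwal. A unified reduction for delayed online maximization of structured non-concave functions. arXiv:2612.18030.

[8] M. Pedramfar and V. Aggarwal. From linear to linearizable optimization. *NeurIPS*, 2024. arXiv:2405.00065.

[9] M. Pedramfar and V. Aggarwal. $\gamma$-weakly $\theta$-up-concavity: A unified framework for non-convex optimization beyond DR-submodular and OSS functions. arXiv:2602.13506.

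[10] M. Pedramfar and V. Aggarwal. The origin matters: Optimal approximation for monotone submodular maximization with feasible queries. arXiv:2612.41940.

[11] M. Sviridenko. A note on maximizing a submodular set function subject to a knapsack constraint. *Oper. Res. Lett.*, 2004.

[12] J. Vondrák. Symmetry and approximability of submodular maximization problems. *SIAM J. Comput.*, 2013.

[13] Q. Zhang, Z. Deng, Z. Chen, H. Hu and Y. Yang. Stochastic continuous submodular maximization: Boosting via non-oblivious function. *ICML*, 2022.

[14] M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.

## Appendix A. Related Work

**Up-concavity and upper-linearization.** The closest work is [9], which defines the class and poses the tightness question. Its coefficient is also the one used in the revised version of [8] and in the delayed-feedback results of [7]. For constant $\theta$, the coefficient $1-e^{-\gamma}$ is attained in [13, 8] and shown to be optimal in [10], following the set-function bound of [6]. Lemma 4 and Proposition 2 are adaptations of these results.

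**One-sided smoothness.** Ghadiri, Santiago and Shepherd [5] obtain a geometry-free coefficient $e^{-O(\sigma)}$ over down-closed polytopes for their $\ell_1$-based condition. They start from a multiple of a feasible point of largest norm, and the point $u$ in Theorem 2 is this jump start. For general objectives, the analyses in [5] and [9] compare the scaling at $x$ with the scaling at $x\vee y$, which costs a factor exponential in $\sigma$. Lemma 2 avoids that comparison.

**Other techniques.** The differentiation in Lemma 3 follows the Poisson-clock argument of [3]. Guessing a few dominant coordinates is a form of partial enumeration [11]. Hiding an optimum behind a symmetric reference objective is the symmetry-gap method [12].

## Appendix B. Proof of Theorem 4

After the scaling in step 2, the estimates remain conditionally unbiased. They satisfy $\|\hat g_{t,j}\|_2\le2NB$ and $|\hat f_{t,j}|\le2NBD$.

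We use two standard pathwise bounds. Gradient ascent with vectors of norm at most $W$, on a set of diameter at most $2D$, has linear regret at most $2DW\sqrt T$ [14]. Hedge with rewards in $[-W,W]$ has regret $O(W\sqrt{T\log(2N)})$ [4].

Let $y$ maximize $\sum_tf_t$ over $\mathcal K$, and take $j$ and $\tilde y$ from Definition 1. These are fixed before the game begins. By (7) and the tower rule,
$$\mathbb E\sum_t\big(\alpha f_t(y)-f_t(x_{t,j})\big)\le\mathbb E\sum_t\langle\hat g_{t,j},\tilde y-x_{t,j}\rangle\le4NBD\sqrt T.$$
The shift $f_t(0)$ in (12) is common to all pieces, so
$$\mathbb E\sum_t\big(f_t(x_{t,j})-f_t(x_{t,j_t})\big)=\mathbb E\sum_t\Big(\hat f_{t,j}-\sum_i\pi_{t,i}\hat f_{t,i}\Big)\le O\big(NBD\sqrt{T\log(2N)}\big).$$
Adding the two inequalities proves the regret bound.

For the offline problem, take $f_t=f$ and output the action of a uniformly random round. Then $T=O(N^2\xi^{-2}\log(2N))$ rounds give additive error $\xi BD$. ∎

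## Appendix C. Proof of Theorem 5

We may assume $\lambda\ge1/4$, since otherwise the stated coefficients exceed $1$. Write $\mu(z)=\|z\|_1/d$, so that $\mu\le1/2$ on $\mathcal K_0$.

**(i)** For $s\in\{\pm1\}^n$, define
$$\Delta_s(z)=\frac1d\sum_js_j(z_{j+}-z_{j-}),\qquad G_0=\mu-\frac{\mu^2}8+\frac18\Big(\Delta_s-\frac14\Big)_+^2.$$
On $[0,2]^d$ we have $\mu\le2$ and $|\Delta_s|\le1$, so $d\,\partial_iG_0\in[1/4,5/4]$. Along a nonnegative direction, $|\Delta_s'|\le\mu'$, so $G_0$ is concave. Lemma 6 gives a function $f_s\in\mathcal F_{1,p,\sigma}$ with $f_s\ge1$ and $BD\le6\lambda e^{2\lambda}$. Let $f_{\rm ref}$ be the function obtained by omitting the last term of $G_0$.

*The gap.* On $\mathcal K_0$ we have $G=2\mu-\mu^2/8+(\Delta_s-1/4)_+^2/8$. This is at most $31/32$ where $\Delta_s<1/4$. It equals $31/32+1/128$ at the basis selected by $s$. By (13), every $z\in\mathcal K_0$ with $\Delta_s(z)<1/4$ satisfies
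$$f_s(\eta z)\le e^{1/8-\lambda/128}\max_{\mathcal K}f_s.\tag{15}$$

*Hiding $s$.* Let $s$ be uniform. For any fixed $z\ge0$, Hoeffding's inequality gives
$$\Pr\big[\Delta_s(\chi(z))\ge1/4\big]\le\exp\Big(-\frac{(d/4)^2}{8n}\Big)=e^{-d/64}.$$
Outside this event, $f_s$ and $f_{\rm ref}$ agree in a neighborhood of $\eta z$.

Fix the randomness of the algorithm and run it on $f_{\rm ref}$. The queries and the output of this run do not depend on $s$. With probability at least $1-2e^{-d/128}$, the event above occurs at none of these points. In that case the run on $f_s$ is identical, and its output satisfies (15). All $f_s$ have the same maximum, so averaging over $s$ and over the randomness of the algorithm proves (i).

**(ii)** By [1], there is an absolute constant $c_0\in(0,1)$ for which the following task is NP-hard: given a 3-regular graph, find a cut whose fraction of the edges is within $c_0$ of the maximum.

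For such a graph on the vertex set $[n]$, put
$$G_0(z)=\mu(z)-\frac1{6d}\sum_{\text{edges }\{j,l\}}(z_{j+}z_{l+}+z_{j-}z_{l-}).$$
Its Hessian is entry-wise nonpositive, and $0\le\partial_iG_0\le1/d$ on $[0,2]^d$. Let $f$ be the function of Lemma 6.

The bases of the matroid correspond to cuts. There are $3d/4$ edges, so a basis cutting a fraction $\phi$ of them has $G=7/8+\phi/8$. On $\mathcal K_0$, the function $G$ is affine and nondecreasing in each pair $(z_{j+},z_{j-})$. Any feasible point can therefore be rounded to a basis, one pair at a time, without decreasing $G$.

Suppose that an algorithm guarantees $\mathbb Ef(X)\ge\alpha\max_{\mathcal K}f$ with $\alpha=3e^{-c_0\lambda/8}$. Then $f(X)\ge\frac\alpha2\max_{\mathcal K}f$ with probability at least $\alpha/2$. In that case (13) shows that rounding $X/\eta$ gives a cut whose fraction is within
$$\frac{1+8\log(2/\alpha)}{\lambda}<c_0$$
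of the maximum. Repeating $O(1/\alpha)$ times and keeping the best cut solves the NP-hard task with high probability. This proves (ii) with $c_1=c_0/192$. ∎

## Appendix D. Proof of Theorem 6

Normalize so that $\|\mathbf e_1\|=1$. The norm is monotone, and $\|x\|_\infty\le\|x\|\le\|x\|_1$. Let $\beta_k=\|\mathbf 1_{[k]}\|/k$.

Averaging over permutations gives $\|x\|\ge\beta_k\|x\|_1$ for vectors with at most $k$ nonzero entries. Hence $\beta_k$ is nonincreasing. It tends to $0$ because the norm is not equivalent to $\ell_1$. Take
$$\delta=\frac\epsilon{4M},\qquad\zeta=\frac{\gamma\epsilon}{8\cdot3^\sigma M},$$
and choose $k$ with $2\sigma\beta_k/\zeta\le\epsilon/4$. None of these depends on $d$.

The proof of Lemma 5 applies unchanged on the orthant. Fix one of its cells and points $x,\tilde y$ in that cell. Put $S=\|v\|_1+m$.

*The remaining coordinates have small norm.* We have $\|\tilde y_J\|_1\le2S$ and $\|\tilde y_J\|_\infty\le\ell\le2S/k$. Thus $\tilde y_J$ is a convex combination of vectors $(2S/k)\mathbf 1_U$ with $|U|\le k$, and
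$$\|\tilde y_J\|\le2\beta_kS.\tag{16}$$

*A random base.* Let $w=v+x_J$, so that $w\le x$ and $\|w\|_1\ge S$. Let $n=\lceil\log_2d\rceil$ and $s_j=2^{j-n}\zeta S$ for $0\le j\le n$. Draw $I_0,\dots,I_n$ independently with $\Pr[I_j=i]=w_i/\|w\|_1$. Define
$$z_0=w,\qquad z_{j+1}=z_j+s_j\mathbf e_{I_j}.$$
We have $\|z_0\|\ge S/d\ge s_0$, and $\|z_j\|\ge s_{j-1}=s_j/2$ for $j\ge1$. Hence $\|z_{j+1}\|\le3\|z_j\|$. By (2), Lemma 1 and $w\le z_j$,
$$\mathbb E[f(z_{j+1})\mid z_j]\le f(z_j)+\frac{3^\sigma s_j}{\gamma}\cdot\frac{\langle\nabla f(z_j),w\rangle}{\|w\|_1}\le\Big(1+\frac{3^\sigma Ms_j}{\gamma S}\Big)f(z_j).$$
Put $Z=v+\sum_js_j\mathbf e_{I_j}$. Since $\sum_js_j\le2\zeta S$,
$$\mathbb Ef(Z+x_J)\le e^{\epsilon/4}f(x),\qquad\|Z\|\ge s_n=\zeta S.\tag{17}$$

*Linearizing.* Apply Lemma 4 with base $Z$ and increments $x_J$, $\tilde y_J$. By (16), (17) and the triangle inequality, the ratio of scalings is at most $(1+2\beta_k/\zeta)^\sigma\le e^{\epsilon/4}=:\varphi$. Define
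$$\mathfrak g(f,x)=e^{-\epsilon/4}\,\mathbb E\big[g_\varphi(Z,x_J)_J\big].$$
Sampling $Z$ and the integration variable gives a one-query estimate of norm at most $B$. Since $Z\ge v$, Lemma 4 and (17) give
$$\langle\mathfrak g(f,x),\tilde y-x\rangle\ge e^{-\epsilon/2}(1-e^{-\gamma})f(v+\tilde y_J)-f(x).$$
Together with (8) and $e^{-\epsilon/2}(1-\epsilon/2)\ge1-\epsilon$, this proves (7). Theorem 4 shows that the coefficient is attainable, and Proposition 2 gives optimality. ∎

## Appendix E. Proofs of Propositions 1 and 2

**Proof of Proposition 1.** Let $\phi(s)=\int_0^s(1+r^p)^{\sigma/p}dr$ and $f_i(x)=\phi(x_i)$. On $[0,1]^2\setminus\{0\}$,
$$\frac{\partial_1f_1(x)}{\theta(x)}=\Big(1+\frac{1-x_2^p}{x_1^p+x_2^p}\Big)^{\sigma/p}$$
is nonincreasing in both coordinates. By Remark 1 and symmetry, $f_1,f_2\in\mathcal F_{1,p,\sigma}$.

Let $x=(1/2,1/2)$, and choose $i$ with $h(x)_i\le1/2$. Average (1) for $f_i$ over $y\in\{\mathbf e_1,\mathbf e_2\}$. The right sides cancel, leaving $\alpha\phi(1)/2\le\phi(1/2)$. The claim follows from
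$$\phi(1/2)\le\tfrac12\big(1+(1/2)^p\big)^{\sigma/p},\qquad\phi(1)\ge\tfrac14\big(1+(3/4)^p\big)^{\sigma/p}.\qquad∎$$

**Proof of Proposition 2.** We adapt the hidden-set constructions of [6, 10]. Fix $\epsilon\in(0,1/4)$ and an integer $q$ with $e^{-\gamma\epsilon q/2}<\epsilon$. Split $d=nq$ coordinates into $n$ blocks of size $q$. Let $\mathcal K$ consist of the points $\eta z\ge0$ for which every block of $z$ sums to at most $1$.

Let $S$ contain one uniformly random coordinate from each block, chosen independently. Put
$$a(z)=\frac1n\sum_{i\in S}\chi(z_i),\qquad b(z)=\frac1n\sum_{i\notin S}\chi(z_i).$$
Define a $C^1$ function $r$ on $[0,\infty)$ as follows.

- On $[0,\epsilon]$, let $r(a)=e^{-\gamma a}$.
- On $[\epsilon,2\epsilon]$, let $-r'$ go linearly from $\gamma e^{-\gamma\epsilon}$ to $e^{-\gamma\epsilon}$.
- On $[2\epsilon,1]$, let $r'$ be constant.
- On $[1,\infty)$, let $r'/r$ be constant.

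Then $r(1)=e^{-\gamma\epsilon}\epsilon(3-\gamma)/2\in(0,2\epsilon)$, and $r$ is positive. Also $\gamma r\le-r'\le1$, and $\gamma|r'(a_2)|\le|r'(a_1)|$ whenever $a_1\le a_2$.

Let $\Psi$ be $C^1$, concave and nondecreasing, equal to the identity below $1-2\epsilon$ and constant above $1-\epsilon$. Define
$$f_S(\eta z)=\Psi\big(1-e^{-\gamma b}r(a)\big),\qquad f_{\rm ref}(\eta z)=\Psi\big(1-e^{-\gamma(a+b)}\big).$$
The function $f_{\rm ref}$ does not depend on $S$.

Each partial derivative of $f_S$ is a product of nonnegative nonincreasing functions and possibly the factor $|r'(a)|$. Thus $0\le\gamma\nabla f_S(y)\le\nabla f_S(x)$ for $x\le y$. Integrating along segments gives (2) on the orthant, for every monotone $\theta$. We also have $BD\le\sqrt q$ and $f_S(\eta\mathbf 1_S)\ge1-2\epsilon$, while $f_{\rm ref}\le1-e^{-\gamma}$ on $\mathcal K$.

Fix $z\ge0$. If $a+b\ge\epsilon q/2$, then $r(a)\le e^{-\gamma a}$ shows that both functions equal the same constant near $\eta z$. Otherwise $\mathbb Ea=(a+b)/q<\epsilon/2$. Hoeffding's inequality then gives $a<\epsilon$ with probability at least $1-e^{-n\epsilon^2/8}$, in which case the two functions again agree near $\eta z$.

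The reference-run argument of Appendix C now applies. With polynomially many queries, the expected output value is at most $1-e^{-\gamma}+o(1)$ for some $S$, as $n\to\infty$. Letting $\xi\to0$ and then $\epsilon\to0$ proves the proposition. ∎
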